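\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}

\begin{document}
\title{The Thin-Shell Theorem for Non-Convex Sums of Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the thin-shell bound $\Var|X|^2\le C_pn$, and the Central Limit Theorem, for the isotropic unit ball of every $n$-dimensional subspace of $L_p(E)$, where $0<p\le1$ and $E$ is an arbitrary Banach space. This class contains the $\ell_p^n$ balls together with all origin-symmetric convex bodies. The proof relies on two results from recent preprints, the KLS theorem and the logarithmic Brunn-Minkowski inequality. Independently of these, we show that for every $0<p<1$ the Central Limit Theorem fails for some central sections of unconditional bodies that are convex in the $p$-th powers of the coordinates.
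\end{abstract}

\section{Introduction}

Let $X$ be an isotropic random vector in $\bR^n$, so that it has mean zero and identity covariance, and let $G$ be a standard Gaussian variable. The central limit problem asks when $\theta\cdot X$ is close to $G$ for most $\theta\in S^{n-1}$. For $X$ uniform in a convex body, the problem was raised in \cite{ABP,BV} and solved by Klartag \cite{K}. The optimal thin-shell bound $\Var|X|^2\le Cn$ is due to Klartag and Lehec \cite{KL}. It was extended to all quadratic forms by Letwin \cite{Le}, and a proof of the Kannan-Lov\'asz-Simonovits (KLS) conjecture is presented in \cite{BKL}. Thin-shell estimates are also known for certain heavy-tailed densities \cite{FGP}, whose level sets are again convex.

Grupel \cite{G} asked how much of this survives without convexity. Using \cite{K2}, he proved a Berry-Esseen theorem for unconditional densities $e^{-u}$ such that $u(x_1^{1/p},\dots,x_n^{1/p})$ is convex on the positive orthant. This covers the unit ball $B_p^n$ of $\ell_p^n$ for $0<p<1$. He also constructed a $\frac12$-convex body with a large subspace of non-Gaussian directions. He was led to ask for a class of bodies, or densities, which contains $B_p^n$ and satisfies the Central Limit Theorem without being unconditional.

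We give such a class. For $0<p\le1$, let $\cK_p$ consist of the bounded bodies $K=\{x\in\bR^n;\ \|x\|_K\le1\}$, in all dimensions, with
\begin{equation}\label{eq:class}
\|x\|_K^p=\int_\Omega\|x\|_\omega^p\,d\omega<\infty ,
\end{equation}
where $(\|\cdot\|_\omega)$ is any measurable family of seminorms on $\bR^n$, indexed by a measure space. The unit ball of any finite-dimensional subspace of $L_p(E)$, for any Banach space $E$, is of this form. One norm in (\ref{eq:class}) gives an arbitrary origin-symmetric convex body, and the seminorms $|x_i|$ give $B_p^n$. The class is closed under invertible linear maps, central sections and $\ell_p$-sums. The only symmetry it imposes is $K=-K$.

Our positive results, Theorems \ref{thm:body} and \ref{thm:density}, use the following two theorems. The proofs of both rest on preprints from 2026.

\begin{known}[KLS theorem, {\cite[Theorem 1.1]{BKL}}]\label{kls}
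If $\mu$ is a log-concave probability measure with covariance matrix $\Sigma$, then $\Var_\mu f\le C\int\Sigma\nabla f\cdot\nabla f\,d\mu$ for every locally Lipschitz $f\in L^2(\mu)$, where $C$ is universal.
\end{known}

\begin{known}[Logarithmic Brunn-Minkowski inequality]\label{lbm}
Let $\mu$ be a measure on $\bR^n$ with an even log-concave density, and let $K_0,K_1$ be origin-symmetric convex bodies with support functions $h_0,h_1$. For $0<\lambda<1$,
$$\mu\left\{x;\ x\cdot\theta\le h_0(\theta)^{1-\lambda}h_1(\theta)^\lambda\ \ \forall\theta\in\bR^n\right\}\ge\mu(K_0)^{1-\lambda}\mu(K_1)^\lambda .$$
\end{known}

For Lebesgue measure, Theorem \ref{lbm} was conjectured in \cite{BLYZ} and proved in \cite{O}. Saroglou \cite{Sa} showed that this case implies the general one.

\begin{theorem}\label{thm:body}
Let $0<p\le1$, $n\ge2$, and let $X$ be an isotropic random vector, uniformly distributed in an $n$-dimensional body $K\in\cK_p$. Then:
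\begin{enumerate}
\item[(i)] For every symmetric matrix $A$,
$$\Var(AX\cdot X)\le C_p\|A\|_{HS}^2 .$$
In particular, $\Var|X|^2\le C_pn$.
\item[(ii)] $\displaystyle\int_{S^{n-1}}\sup_t\left|\bP(\theta\cdot X\le t)-\bP(G\le t)\right|d\sigma_{n-1}(\theta)\le C_p\frac{\log n}{n}$.
\item[(iii)] For every $\varepsilon>0$ and every $1$-Lipschitz $f:\bR^n\to\bR$, we have $\Var f(X)\le C_{p,\varepsilon}\,n^\varepsilon$.
\end{enumerate}
\end{theorem}

The thin-shell bound has the optimal order, as the cube shows. In (iii), some growth in $n$ is unavoidable when $p<1$, since on the isotropic multiple of $B_p^n$ the function $\max_i|x_i|$ fluctuates at the scale $(\log n)^{1/p-1}$. We deduce Theorem \ref{thm:body} from a version for densities.

\begin{theorem}\label{thm:density}
Let $0<p\le1$, $n\ge2$, and let $K\subseteq\bR^n$ belong to $\cK_p$. Let $V:\bR^n\to\bR\cup\{\infty\}$ be even, convex and finite near the origin. If $X$ is isotropic, with density proportional to $e^{-V(x)-\|x\|_K^p}$, then (i), (ii) and (iii) hold, with constants independent of $V$ and $K$.
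\end{theorem}

There is another natural way to remove unconditionality from Grupel's theorem, namely to take all central sections of his bodies. This amounts to allowing maxima of the sums in (\ref{eq:class}). The next theorem shows that the Central Limit Theorem then fails, even when each sum has three terms. Its proof does not use Theorems \ref{kls} and \ref{lbm}.

\begin{theorem}\label{thm:counter}
For every $0<p<1$ there are $c_p>0$ and a sequence of bodies $K\subseteq\bR^d$, with $d\to\infty$, having the following properties.
\begin{enumerate}
\item[(i)] Each $K$ is a finite intersection of sets $\{x;\ |v_1\cdot x|^p+|v_2\cdot x|^p+|v_3\cdot x|^p\le1\}$. It is linearly equivalent to a central section of an unconditional body defined by linear inequalities in the $p$-th powers of the absolute values of the coordinates.
\item[(ii)] The uniform random vector $X$ in $K$ is isotropic. For all $\theta$ in a set of $\sigma_{d-1}$-measure tending to one, the Kolmogorov distance between $\theta\cdot X$ and every Gaussian variable is at least $c_p$.
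\end{enumerate}
\end{theorem}

These bodies are $p$-convex. The bad directions exhibited in \cite{G} lie in a proper subspace, whereas here they fill almost the whole sphere. It also follows that $\cK_p$ does not contain all of Grupel's unconditional bodies.

To prove Theorem \ref{thm:density}, we write the law of $X$ as a mixture of log-concave measures. Theorem \ref{lbm} gives a Poincar\'e inequality for the mixing measure, and Theorem \ref{kls} gives one for each component. The main difficulty is that the components are not isotropic. For general seminorms their covariance matrices have no explicit formula and are not monotone in the mixing parameters. We control them by a matrix concentration argument for the logarithm of the covariance.

\begin{remark}
Scale mixtures with a mixing law that is log-concave in logarithmic coordinates were used by Brydges and Spencer \cite{BS}, by Eskenazis, Nayar and Tkocz \cite{ENT}, and by Buchholz, Cotar and Schweiger \cite{BCS}. Barthe and Klartag \cite{BK} applied Gaussian mixtures to spectral gaps. The change of variables in Lemma \ref{poincare} is in the spirit of \cite{K2}, and the lifting in Lemma \ref{lipschitz} resembles the suspension in \cite{BKL}. The martingale of Section \ref{sec:cov} is an analogue, with jumps, of Eldan's stochastic localization \cite{E}. Lemma \ref{last} follows an argument of Huang and Tropp \cite{HT}.
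\end{remark}

We write $c,C$ for positive universal constants, and $c_p,C_p,C_{p,k}$ for constants depending only on their subscripts. Their values may vary from line to line. The uniform probability measure on $S^{n-1}$ is $\sigma_{n-1}$, and $\preceq$ is the usual order on symmetric matrices. For the Pr\'ekopa-Leindler inequality, Borell's lemma and other standard facts on log-concavity, see \cite{BGVV}.

\section{A Mixture of Log-Concave Densities}\label{sec:mix}

This section reduces Theorem \ref{thm:density} to an estimate on covariance matrices. The seminorms whose maximum on $S^{n-1}$ is $1$ form a compact subset of $C(S^{n-1})$. Hence the integral (\ref{eq:class}) is approximated, within a factor $1\pm\varepsilon$, by finite sums. The corresponding densities converge together with all their moments, and their normalizing linear maps tend to the identity. In proving (i) and (iii) we may therefore assume that $X$ is isotropic with density proportional to
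$$\exp\Big(-V(x)-\sum_{i=1}^N\|x\|_i^p\Big),$$
where the $\|\cdot\|_i$ are non-zero seminorms whose sum is a norm. No constant in our estimates will depend on $N$.

Let $L$ be the least integer with $q:=2^Lp\ge2$, and let $J=\{1,\dots,N\}\times\{1,\dots,L\}$. Let $\nu$ be the product probability measure on $\bR^J$ whose coordinates $t_j$ have density proportional to $\exp(-t/2-e^{-t})$. Thus $e^{-t_j}$ is a Gamma variable with parameter $\frac12$, and a classical integral gives
$$e^{-u}=\bE\exp\left(-\tfrac14e^{t_j}u^2\right),\qquad u\ge0 .$$
For $\xi\in\bR^J$ set
$$s_i=\sum_{l=1}^L2^{L-l}(\xi_{il}-\log4),\qquad U_i(x)=e^{s_i}\|x\|_i^q,\qquad Z(\xi)=\int_{\bR^n}e^{-V-\sum_iU_i}\,dx .$$
Let $\mu_\xi$ be the even log-concave probability measure with density $e^{-V-\sum U_i}/Z(\xi)$, and let $\Sigma(\xi)$ be its covariance matrix. Applying the above identity $L$ times to each $\|x\|_i^p$, we find that the law of $X$ is
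$$\int\mu_\xi\,d\pi(\xi),\qquad\text{where}\quad d\pi=\frac{Z\,d\nu}{\int Z\,d\nu}.$$
In particular, $\int\Sigma\,d\pi=I$.

We also need shifted and contracted versions of $\pi$. For $a\in\bR^J$ and $0<\beta\le1$ define
$$Z_\beta(a)=\int Z(a+\beta t)\,d\nu(t),\qquad\int f\,d\pi_{\beta,a}=\frac1{Z_\beta(a)}\int(fZ)(a+\beta t)\,d\nu(t),$$
so that $\pi=\pi_{1,0}$. Write $\bar U_i=\int U_i\,d\mu_\xi$, and for $j=(i,l)$ write $m_j=-\partial_j\log Z=2^{L-l}\bar U_i>0$. For a function $f(\xi)$ whose values are numbers or symmetric matrices, put
$$\Gamma(f)=\sum_{j\in J}\frac{(\partial_jf)^2}{1+m_j}.$$
If $f$ depends on $\xi$ only through $s$, then
\begin{equation}\label{eq:chain}
\Gamma(f)\preceq4^L\sum_{i=1}^N\frac{(\partial_{s_i}f)^2}{1+\bar U_i}.
\end{equation}

Since $V$ is non-decreasing along rays, the function $h\mapsto h^{n/q}\int e^{-V-h\sum U_i}$ is non-decreasing. Differentiating at $h=1$ gives $\sum\bar U_i\le n/q$. So the $m_j$ are bounded, and $Z$ grows at most exponentially, and only as coordinates of $\xi$ tend to $-\infty$. Consequently $Z_\beta$ is finite and smooth, and each $\pi_{\beta,a}$ has finite moments of all orders.

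\begin{lemma}\label{logconcave}
The function $Z$ is log-concave in $s$, and hence in $\xi$. Under $\mu_\xi$ we have
$$\Cov(U_1,\dots,U_N)\preceq\diag(\bar U_1,\dots,\bar U_N).$$
\end{lemma}

\begin{proof}
For $w\in\bR^N$ let $K(w)=\{x;\ \|x\|_i\le e^{w_i}\ \forall i\}$. If the linear functional $\theta$ is dominated by $\|\cdot\|_i$, then the support function of $K(w)$ at $\theta$ is at most $e^{w_i}$. A seminorm is the supremum of the functionals that it dominates. Hence the set in Theorem \ref{lbm}, formed from $K(w^0)$ and $K(w^1)$, is contained in $K((1-\lambda)w^0+\lambda w^1)$. It follows that $M(w)=\int_{K(w)}e^{-V}$ is log-concave. By Pr\'ekopa's theorem, so is
$$Z=\int_{\bR^N}M\Big(\frac{z-s}q\Big)\prod_ie^{z_i-e^{z_i}}\,dz .$$
Finally, the Hessian of $\log Z$ in $s$ equals $\Cov(U)-\diag(\bar U)$.
\end{proof}

\begin{lemma}\label{poincare}
Write $\xi=a+\beta t$. For every $C^1$ function $f\in L^2(\pi_{\beta,a})$,
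$$\Var_{\pi_{\beta,a}}f\le16\int\sum_j\frac{\beta^2(\partial_jf)^2}{1+\beta m_j+e^{-t_j}}\,d\pi_{\beta,a}\le16\beta\int\Gamma(f)\,d\pi_{\beta,a}.$$
\end{lemma}

\begin{proof}
In the coordinates $r_j=e^{-t_j/4}\in(0,\infty)$, the density of $\pi_{\beta,a}$ is proportional to
\begin{equation}\label{eq:r}
e^{-W(r)}=Z(a-4\beta\log r)\prod_jr_je^{-r_j^4}.
\end{equation}
Differentiation gives
$$r_jr_k\frac{\partial^2W}{\partial r_j\partial r_k}=-16\beta^2\partial_j\partial_k\log Z+\delta_{jk}\left(1+4\beta m_j+12r_j^4\right).$$
The first matrix on the right is positive semi-definite by Lemma \ref{logconcave}. Since $r_j\,\partial f/\partial r_j=-4\beta\,\partial_jf$, the first inequality follows from the Brascamp-Lieb inequality $\Var f\le\bE\,(\nabla^2W)^{-1}\nabla f\cdot\nabla f$ (see \cite{BL}). The second holds because $\beta\le1$.
\end{proof}

\begin{prop}\label{weighted}
For every locally Lipschitz $f:\bR^n\to\bR$ of polynomial growth,
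$$\Var f(X)\le C_p\iint\Sigma(\xi)\nabla f\cdot\nabla f\,d\mu_\xi\,d\pi(\xi).$$
\end{prop}

\begin{proof}
Let $g(\xi)=\int f\,d\mu_\xi$, so that $\partial_{s_i}g=-\Cov_{\mu_\xi}(f,U_i)$. By Lemma \ref{logconcave}, for any numbers $c_i$,
$$\Big(\sum_ic_i\,\partial_{s_i}g\Big)^2\le\Var_{\mu_\xi}f\cdot\sum_ic_i^2\bar U_i .$$
Duality and (\ref{eq:chain}) give $\Gamma(g)\le C_p\Var_{\mu_\xi}f$. By Lemma \ref{poincare},
$$\Var f(X)=\int\Var_{\mu_\xi}f\,d\pi+\Var_\pi g\le C_p\int\Var_{\mu_\xi}f\,d\pi .$$
It remains to apply Theorem \ref{kls} to each $\mu_\xi$.
\end{proof}

\section{The Covariance of the Components}\label{sec:cov}

Fix a subspace $F\subseteq\bR^n$ of dimension $d$, with orthogonal projection $P_F$. Let $\Sigma_F(\xi)$ be the covariance of $P_Fx$ under $\mu_\xi$, viewed as an operator on $F$. The goal of this section is the following estimate, from which Theorems \ref{thm:body} and \ref{thm:density} will follow.

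\begin{prop}\label{moments}
For every $k\ge1$, we have $\displaystyle\int\tr\Sigma_F^k\,d\pi\le C_{p,k}\,d$.
\end{prop}

We work with the matrices
$$S(\xi)=\log\Sigma_F(\xi),\qquad H_\beta(a)=\int S\,d\pi_{\beta,a}.$$
We first bound $\Gamma(S)$ in operator norm. Together with a Poincar\'e inequality, this would control only a small power of $\Sigma_F$. To reach all powers, we reveal $\xi$ gradually by a L\'evy process and follow the conditional mean of $S$.

\begin{lemma}\label{lipschitz}
We have $\Gamma(S)\preceq C_pI$ everywhere. Consequently, for all $a$ and $\beta$,
\begin{equation}\label{eq:var}
\int\left(S-H_\beta(a)\right)^2d\pi_{\beta,a}\preceq C_pI .
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ have law $\mu_\xi$, and let $w_i=U_i(x)+E_i$, where the $E_i$ are standard exponential variables, independent of each other and of $x$. The density of $(x,w)$ is proportional to $e^{-V(x)-\sum w_i}$ on the convex set $\{w_i\ge U_i(x)\ \forall i\}$, so it is log-concave. Put
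$$\tilde x=\Sigma_F^{-1/2}P_Fx,\qquad\tilde w_i=\frac{w_i-\bE w_i}{\sqrt{1+\bar U_i}}.$$
The vectors $\tilde x$ and $\tilde w$ are uncorrelated, by the symmetry $x\mapsto-x$. By Lemma \ref{logconcave}, the log-concave vector $(\tilde x,\tilde w)$ has covariance at most $I$. For any vectors $v_i\in F$, Theorem \ref{kls} gives
$$\bE\Big(\sum_i(v_i\cdot\tilde x)\tilde w_i\Big)^2\le C\,\bE\Big[\Big|\sum_i\tilde w_iv_i\Big|^2+\sum_i(v_i\cdot\tilde x)^2\Big]\le2C\sum_i|v_i|^2 .$$
Let $B_i=\Sigma_F^{-1/2}(\partial_{s_i}\Sigma_F)\Sigma_F^{-1/2}=-\sqrt{1+\bar U_i}\;\bE[\tilde w_i\,\tilde x\tilde x^T]$. For a unit vector $\theta\in F$, the Cauchy-Schwarz inequality yields
$$\sum_i\frac{B_i\theta\cdot v_i}{\sqrt{1+\bar U_i}}=-\bE\Big[(\theta\cdot\tilde x)\sum_i(v_i\cdot\tilde x)\tilde w_i\Big]\le C\Big(\sum_i|v_i|^2\Big)^{1/2}.$$
Hence $\sum_iB_i^2/(1+\bar U_i)\preceq CI$.

The derivative of the logarithm is $\partial_{s_i}S=\Psi(B_i)$, where
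$$\Psi(B)=\int_0^\infty T_zBT_z\,dz,\qquad T_z=\Sigma_F^{1/2}(\Sigma_F+z)^{-1}.$$
The map $\Psi$ is positive and $\Psi(I)=I$, so $\Psi(B)^2\preceq\Psi(B^2)$ by Kadison's inequality. With (\ref{eq:chain}) this proves $\Gamma(S)\preceq C_pI$. In particular $S$ is Lipschitz, so $H_\beta$ is well defined and smooth. For (\ref{eq:var}), apply Lemma \ref{poincare} to each coordinate of $S\theta$ and sum.
\end{proof}

The next two lemmas provide a substitute for Borell's lemma.

\begin{lemma}\label{means}
Let $\gamma,\delta,\lambda\in(0,1)$ satisfy $\frac\lambda{1-\lambda}=\big(\frac\delta{1-\delta}\big)^\gamma$. Then $\alpha_0=1-\lambda-\gamma(1-\delta)$ and $\alpha_1=\lambda-\gamma\delta$ are non-negative, and for all $b_0,b_1>0$,
$$\left((1-\lambda)b_0^\gamma+\lambda b_1^\gamma\right)^{1/\gamma}\ge\left((1-\delta)b_0+\delta b_1\right)^\gamma b_0^{\alpha_0}b_1^{\alpha_1}.$$
\end{lemma}

\begin{proof}
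Since $\gamma+\alpha_0+\alpha_1=1$, we may take $b_0=1$ and $b_1=e^x$. Let
$$\psi(x)=\gamma^{-1}\log(1-\lambda+\lambda e^{\gamma x})-\gamma\log(1-\delta+\delta e^x).$$
With $y=x+\log\frac\delta{1-\delta}$, we have $\psi''(x)=\frac\gamma4\left(\cosh^{-2}(\gamma y/2)-\cosh^{-2}(y/2)\right)\ge0$. Thus $\psi'$ increases from $0$ to $1-\gamma$. As $\psi(0)=0$ and $\psi'(0)=\alpha_1$, we get $0\le\alpha_1\le1-\gamma$ and $\psi(x)\ge\alpha_1x$.
\end{proof}

\begin{lemma}\label{tail}
Let $\theta\in F$ be a unit vector and let $g=(S-H_\beta(a))\theta\cdot\theta$. Then
$$\pi_{\beta,a}(g>z)\le\exp\left(-c_pe^{c_pz}\right)\qquad\text{for all }z\ge C_p .$$
\end{lemma}

\begin{proof}
By (\ref{eq:var}) there is $z_0=z_0(p)$ such that $\Omega_0=\{g\le z_0\}$ has measure at least $\frac12$. Let $T\ge16$ and $\Omega_1=\{g>z_0+2\log T\}$. Set $\delta=T^{-1/4}$ and $\gamma=p/8$, and define $\lambda$ as in Lemma \ref{means}. Then $\lambda\le2T^{-\gamma/4}$.

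We use the coordinates $r$ of (\ref{eq:r}), and regard $Z$ as a function of the variables $b_i=e^{-s_i/(q-1)}$. It is increasing in each $b_i$ and log-concave in $\log b$. Take $r^0\in\Omega_0$ and $r^1\in\Omega_1$, with corresponding vectors $b^0,b^1$. The logarithm is operator monotone, so $\Sigma_F(r^1)\preceq T^2\Sigma_F(r^0)$ is impossible. Hence there is a unit vector $v$ such that the standard deviations $\sigma_0,\sigma_1$ of $v\cdot x$ under the two components satisfy $\sigma_1>T\sigma_0$.

The function $U_i=\|x\|_i^q/b_i^{q-1}$ is jointly convex in $(x,b)$. Therefore
$$\phi(y,b)=\int_{v\cdot x=y}e^{-V-\sum U_i}$$
is jointly log-concave. An even log-concave density on $\bR$ with variance $\sigma^2$ is at least $c/\sigma$ on $[-c\sigma,c\sigma]$. Let $b^*=(1-\delta)b^0+\delta b^1$. Integrating $\phi(\delta y,b^*)\ge\phi(0,b^0)^{1-\delta}\phi(y,b^1)^\delta$ over $|y|\le c\sigma_1$, we obtain
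\begin{equation}\label{eq:gain}
\frac{Z(b^*)}{Z(b^0)^{1-\delta}Z(b^1)^\delta}\ge c\,\delta\Big(\frac{\sigma_1}{\sigma_0}\Big)^{1-\delta}\ge cT^{1/4}.
\end{equation}

Each $b_i$ is a constant times a monomial in $r$, with non-negative exponents whose sum is at most $4\cdot2^L/(q-1)\le8/p$. So $b_i^\gamma$ is concave in $r$. If $b$ corresponds to $(1-\lambda)r^0+\lambda r^1$, then Lemma \ref{means} gives $b_i\ge(b_i^*)^\gamma(b_i^0)^{\alpha_0}(b_i^1)^{\alpha_1}$. By monotonicity, Lemma \ref{logconcave} and (\ref{eq:gain}),
$$Z(b)\ge Z(b^*)^\gamma Z(b^0)^{\alpha_0}Z(b^1)^{\alpha_1}\ge\big(cT^{1/4}\big)^\gamma Z(b^0)^{1-\lambda}Z(b^1)^\lambda .$$
For $T\ge C_p$ the first factor on the right is at least $2e$. The product $\prod r_je^{-r_j^4}$ in (\ref{eq:r}) is log-concave, so the Pr\'ekopa-Leindler inequality gives
$$1\ge2e\,\pi_{\beta,a}(\Omega_0)^{1-\lambda}\pi_{\beta,a}(\Omega_1)^\lambda .$$
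Thus $\pi_{\beta,a}(\Omega_1)\le e^{-1/\lambda}\le\exp(-T^{\gamma/4}/2)$.
\end{proof}

\begin{lemma}\label{upper}
Let $j\in J$ and $u\ge0$, and put $D=\log\left(Z_\beta(a)/Z_\beta(a+ue_j)\right)\ge0$. Then
$$H_\beta(a+ue_j)\preceq H_\beta(a)+C_p\log(2+D)\,I .$$
\end{lemma}

\begin{proof}
Let $\varrho(\xi)=Z(\xi+ue_j)/Z(\xi)\le1$. Then $d\tilde\pi=e^D\varrho\,d\pi_{\beta,a}$ is a probability measure, and
$$H_\beta(a+ue_j)=\int S(\xi+ue_j)\,d\tilde\pi(\xi).$$
We have $\mu_{\xi+ue_j}\le\mu_\xi/\varrho(\xi)$. By Borell's lemma, $\Sigma_F(\xi+ue_j)\preceq C(1+\log\varrho^{-1})^2\Sigma_F(\xi)$, and so
$$S(\xi+ue_j)\preceq S(\xi)+\left(C+2\log(1+\log\varrho^{-1})\right)I .$$
Since $\int\varrho^{-1}d\tilde\pi=e^D$, Jensen's inequality bounds the $\tilde\pi$-average of the last bracket by $C+2\log(1+D)$. Also $\tilde\pi\le e^D\pi_{\beta,a}$, so every $g$ as in Lemma \ref{tail} satisfies
$$\int g\,d\tilde\pi\le\int_0^\infty\min\left\{1,e^D\pi_{\beta,a}(g>z)\right\}dz\le C_p\log(2+D).$$
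Adding the two estimates proves the lemma.
\end{proof}

We now introduce the jumps of our martingale, and their rates. For fixed $(\beta,a)$ and $u>0$, let
$$\ell(u)=\frac{\cosh(u/2)}{4\sinh^2(u/2)},\qquad D_j(u)=\log\frac{Z_\beta(a)}{Z_\beta(a+\beta ue_j)},$$
$$d\rho_j(u)=\ell(u)e^{-D_j(u)}du,\qquad\Delta_j(u)=H_\beta(a+\beta ue_j)-H_\beta(a).$$

\begin{lemma}\label{bessel}
$\displaystyle\sum_j\int_0^\infty\Delta_j(u)^2\,d\rho_j(u)\preceq C_pI$.
\end{lemma}

\begin{proof}
Expectations in this proof refer to $\pi_{\beta,a}$. Write $\xi=a+\beta t$ and $y_j=e^{-t_j}$. Translating $\nu$ by $ue_j$ multiplies its density by $R_u(y_j)$, where
$$R_u(y)=e^{u/2}\exp\left(-(e^u-1)y\right).$$
Hence $\bE R_u(y_j)=e^{-D_j(u)}$. For a scalar function $f\in L^2(\pi_{\beta,a})$, let $f_j(u)=\int f\,d\pi_{\beta,a+\beta ue_j}-\bE f$. Then $\Cov(f,R_u(y_j))=e^{-D_j(u)}f_j(u)$.

Let $c_j$ be bounded measurable functions with compact support in $(0,\infty)$, and put $\varphi_j(y)=\int c_j(u)R_u(y)\ell(u)\,du$. Then
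\begin{equation}\label{eq:dual}
\sum_j\int c_jf_j\,d\rho_j=\Cov\Big(f,\sum_j\varphi_j(y_j)\Big).
\end{equation}
The substitution $z=e^u-1$ gives
$$y^2\int_0^\infty(e^u-1)^2R_u(y)\ell(u)\,du=y^2\int_0^\infty\Big(1+\frac z2\Big)e^{-zy}dz=y+\frac12 .$$
By Cauchy-Schwarz, $(y\varphi_j'(y))^2\le(1+y)\int c_j(u)^2R_u(y)\ell(u)\,du$. The first inequality in Lemma \ref{poincare} now yields
$$\Var\sum_j\varphi_j(y_j)\le16\sum_j\bE\frac{(y_j\varphi_j'(y_j))^2}{1+y_j}\le16\sum_j\int c_j^2\,d\rho_j .$$
By (\ref{eq:dual}) and duality, $\sum_j\int f_j^2\,d\rho_j\le16\Var f$. Apply this to the coordinates of $S\theta$ and use (\ref{eq:var}).
\end{proof}

The jumps $\Delta_j$ need not be bounded, so Lemma \ref{bessel} alone does not control exponential moments. The following trace inequality lets us compare a long jump with a shorter one.

\begin{lemma}\label{trace}
Fix a symmetric matrix $A_0$, and let $\cB(A)=\tr\left(e^A-e^{A_0}-e^{A_0}(A-A_0)\right)$ for symmetric $A$. Then $\cB\ge0$. If $A\preceq A'+hI$ with $h\ge0$, then
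$$\cB(A)\le(1+e^h)\,\cB(A')+2e^{2h}\tr\left(e^{A_0}(A-A')^2\right).$$
\end{lemma}

\begin{proof}
Let $R=e^{A'/2}-e^{A_0/2}$. Expanding in the eigenbases of $A'$ and $A_0$, and using $e^x-1-x\ge(e^{x/2}-1)^2$, we get $\cB(A')\ge\tr R^2$.

Put $Y=A-A'$ and $M=e^Y-I\preceq(e^h-1)I$. By the Golden-Thompson inequality, $\tr e^A\le\tr(e^{A'}e^Y)$. Hence
$$\cB(A)-\cB(A')\le\tr\big((e^{A'}-e^{A_0})M\big)+\tr\big(e^{A_0}(M-Y)\big).$$
Since $e^{A'}-e^{A_0}=R^2+Re^{A_0/2}+e^{A_0/2}R$, the first trace is at most
$$(e^h-1)\tr R^2+2\|R\|_{HS}\|e^{A_0/2}M\|_{HS}\le e^h\tr R^2+\tr(e^{A_0}M^2).$$
Finally, $Y\preceq hI$ implies $M^2\preceq e^{2h}Y^2$ and $M-Y\preceq e^hY^2$.
\end{proof}

\begin{lemma}\label{drift}
Let $k\ge1$, and define $\cB$ using $A_0=kH_\beta(a)$. Then
$$\sum_j\int_0^\infty\cB\left(A_0+k\Delta_j(u)\right)d\rho_j(u)\le C_{p,k}\tr e^{A_0}.$$
\end{lemma}

\begin{proof}
Fix $j$ and write $A_u=A_0+k\Delta_j(u)$. By Pr\'ekopa's theorem $Z_\beta$ is log-concave, so $D_j$ is convex. Also $D_j(0)=0$ and $D_j'>0$. For $T>0$, define $v(u)\in[0,u]$ by
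$$D_j(v(u))=\max\{D_j(u)-T,0\}.$$
Where $v(u)>0$, we have $v'(u)\ge1$ by convexity, and $\ell(u)\le\ell(v(u))$ since $\ell$ is decreasing. Thus, for every $R>0$ and every $\varphi\ge0$ with $\varphi(0)=0$,
\begin{equation}\label{eq:push}
\int_0^R\varphi(v(u))\,d\rho_j(u)\le e^{-T}\int_0^R\varphi\,d\rho_j .
\end{equation}
Lemma \ref{upper}, applied at the point $a+\beta v(u)e_j$, gives $A_u\preceq A_{v(u)}+hI$ with $h=kC_p\log(2+T)$. Choose $T=T(p,k)$ so large that $(1+e^h)e^{-T}\le\frac12$. We have
$$(A_u-A_{v(u)})^2\preceq2k^2\Delta_j(u)^2+2k^2\Delta_j(v(u))^2 .$$
Therefore Lemma \ref{trace} and (\ref{eq:push}) imply
$$\int_0^R\cB(A_u)\,d\rho_j\le\frac12\int_0^R\cB(A_u)\,d\rho_j+8k^2e^{2h}\int_0^\infty\tr\left(e^{A_0}\Delta_j^2\right)d\rho_j .$$
The left side is finite, because $\cB(A_u)=O(u^2)$ and $\ell(u)=O(u^{-2})$ near zero. Subtract half of it, let $R\to\infty$, sum over $j$ and apply Lemma \ref{bessel}.
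\end{proof}

\begin{lemma}\label{last}
For every $k\ge1$ there is $\beta=\beta(p,k)\in(0,1]$ such that, for all $a$,
$$\int\tr e^{2k(S-H_\beta(a))}\,d\pi_{\beta,a}\le6d .$$
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be independent with law $\pi_{\beta,a}$, and let $Y=k(S(\xi)-S(\xi'))$. Let $\psi$ be the odd $C^1$ function which equals $\sinh$ on $[-R,R]$ and is affine on the two remaining half-lines. Then $\bE\psi(Y)=0$ by symmetry, and $\psi'^2\le1+\psi^2$. The squared divided difference of $\psi$ at $x,y$ is at most $\psi'(x)^2+\psi'(y)^2$. So, computing in an eigenbasis of $Y$, every partial derivative satisfies
$$\|\partial(\psi(Y))\|_{HS}^2\le2\tr\left(\psi'(Y)^2(\partial Y)^2\right).$$
Lemma \ref{poincare} tensorizes to the pair $(\xi,\xi')$. Applying it to the entries of $\psi(Y)$ and using Lemma \ref{lipschitz}, we get
$$\bE\tr\psi(Y)^2\le C_pk^2\beta\left(d+\bE\tr\psi(Y)^2\right).$$
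Both sides are finite, since $\psi$ and $S$ are Lipschitz. Choose $\beta$ with $C_pk^2\beta\le\frac12$ and let $R\to\infty$. This gives $\bE\tr\sinh^2Y\le d$, and hence $\bE\tr e^{2Y}\le6d$. The function $\tr\exp$ is convex, so Jensen's inequality in $\xi'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moments}]
By Malmst\'en's formula for the logarithm of the Gamma function, each coordinate of $\nu$ is infinitely divisible, with no Gaussian part and with L\'evy measure
$$\frac{du}{2u\sinh(u/2)}=\Big(\frac1u\int_u^\infty\ell\Big)du,\qquad u>0 .$$
Let $\Lambda^j$, $j\in J$, be independent L\'evy processes with L\'evy measure $\ell(u)du$ and no Gaussian part, and set $\eta_\tau=\int_0^\tau e^{-\sigma}d\Lambda_\sigma$. With a suitable drift, $\eta_\infty$ has law $\nu$ (see \cite[Section 17]{Sato}). Moreover, $e^\tau(\eta_\infty-\eta_\tau)$ has law $\nu$ and is independent of the past $\mathcal F_\tau$.

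Let $\bQ$ be the probability measure with density proportional to $Z(\eta_\infty)$. Under $\bQ$, the vector $\eta_\infty$ has law $\pi$, and its conditional law given $\mathcal F_\tau$ is $\pi_{e^{-\tau},\eta_\tau}$. Thus
$$M_\tau=H_{e^{-\tau}}(\eta_\tau)=\bE_\bQ\left[S(\eta_\infty)\mid\mathcal F_\tau\right]$$
is a $\bQ$-martingale. It has no continuous martingale part, as $\Lambda$ has none. The density process of $\bQ$ is proportional to $Z_{e^{-\tau}}(\eta_\tau)$. By Girsanov's theorem for jump measures \cite[Chapter III]{JS}, the $\bQ$-intensity of the jumps of $\Lambda^j$ is $\rho_j$, computed at $(\beta,a)=(e^{-\tau},\eta_{\tau-})$. A jump of size $u$ changes $M$ by $\Delta_j(u)$.

By It\^o's formula, the drift of $\tr e^{kM_\tau}$ is exactly the sum estimated in Lemma \ref{drift}. Hence $e^{-C_{p,k}\tau}\tr e^{kM_\tau}$ is a non-negative local supermartingale, and so a supermartingale. Since $\log x\le x-1$ and $X$ is isotropic,
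$$M_0=\int\log\Sigma_F\,d\pi\preceq\int(\Sigma_F-I)\,d\pi=0 .$$
We conclude that $\bE_\bQ\tr e^{kM_\tau}\le e^{C_{p,k}\tau}d$ for all $k\ge1$ and $\tau\ge0$.

Now choose $\tau$ so that $e^{-\tau}$ is the number $\beta(p,k)$ of Lemma \ref{last}. By the convexity of $\tr\exp$,
$$\int\tr\Sigma_F^k\,d\pi\le\frac12\bE_\bQ\tr e^{2kM_\tau}+\frac12\bE_\bQ\tr e^{2k(S(\eta_\infty)-M_\tau)}\le C_{p,k}\,d .$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Proposition \ref{weighted} gives
$$\Var(AX\cdot X)\le C_p\int\tr(A\Sigma A\Sigma)\,d\pi .$$
We may assume that $A=\diag(\lambda_1,\dots,\lambda_n)$ with $|\lambda_1|\ge\dots\ge|\lambda_n|$. For integers $a\ge0$ with $2^a\le n$, let $P_a$ be the projection onto the coordinates $2^a\le i<2^{a+1}$. Given $a\le b$, let $F$ be the range of $P_0+\dots+P_b$. By H\"older's inequality and Proposition \ref{moments},
$$\int\|P_a\Sigma P_b\|_{HS}^2\,d\pi\le\int\tr(P_a\Sigma_F^2)\,d\pi\le2^{3a/4}\Big(\int\tr\Sigma_F^8\,d\pi\Big)^{1/4}\le C_p2^{(a+b)/2}\,2^{-|a-b|/4}.$$
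Summing over all pairs of blocks,
$$\int\tr(A\Sigma A\Sigma)\,d\pi\le C_p\sum_{a,b}2^{-|a-b|/4}\,2^{a/2}|\lambda_{2^a}|\,2^{b/2}|\lambda_{2^b}|\le C_p\sum_a2^a\lambda_{2^a}^2\le C_p\|A\|_{HS}^2 .$$
This is (i).

Bobkov, Chistyakov and G\"otze \cite[Theorem 1.1]{BCG} proved that if a symmetric isotropic vector satisfies $\Var(AX\cdot X)\le\Lambda\|A\|_{HS}^2$ for all $A$, then the integral in (ii) is at most $C\Lambda(\log n)/n$. Thus (i) implies (ii).

For a $1$-Lipschitz function $f$, Propositions \ref{weighted} and \ref{moments} give
$$\Var f(X)\le C_p\int\|\Sigma\|_{op}\,d\pi\le C_{p,k}\,n^{1/k}.$$
Taking $k\ge1/\varepsilon$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:body}]
The density proportional to $e^{-\|y\|_K^p}$ is a mixture of uniform densities on dilates of $K$. After rescaling, we obtain a random variable $R>0$, independent of $X$ and with $\bE R^2=1$, such that $Y=RX$ satisfies the assumptions of Theorem \ref{thm:density} with $V=0$.

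Since $AX\cdot X=\bE[AY\cdot Y\mid X]$, statement (i) passes from $Y$ to $X$, and (ii) follows as before. Since $nR^2=\bE[\,|Y|^2\mid R]$,
$$\bE|Y-X|^2=n\,\bE(R-1)^2\le n\Var R^2\le\frac1n\Var|Y|^2\le C_p .$$
Hence (iii) also passes from $Y$ to $X$.
\end{proof}

\section{The Case of Intersections}

We turn to Theorem \ref{thm:counter}, and fix $0<p<1$. The starting point is that the log-concavity behind Lemma \ref{logconcave} fails for the intersection of two planar $\ell_p$ balls. We take many copies of such an intersection and let their common size depend on one more group of variables. The resulting body has its mass on two different spherical shells.

For $0<\delta<1$ and $z\in\bR^2$, let
$$\Phi_\pm(z)=|z_1\pm\delta z_2|^p+|z_2\pm\delta z_1|^p,\qquad A_b=\{z;\ \Phi_+(z)\le1,\ \Phi_-(z)\le b\},$$
and let $v(b)$ be the area of $A_b$.

\begin{lemma}\label{planar}
There are $\delta\in(0,1)$ and $b_1>1$ such that $v$ is $C^2$ on $[1,b_1]$, with $v'>0$ and $(\log v)''>0$ there.
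\end{lemma}

\begin{proof}
Let $\tau=2/p>2$. In polar coordinates,
$$v(b)=\frac12\int_{S^1}\min\left\{\Phi_+^{-\tau},b^\tau\Phi_-^{-\tau}\right\}.$$
The sign of $\Phi_+-\Phi_-$ is that of $z_1z_2$, so on $S^1$ the ratio $\Phi_-/\Phi_+$ equals $1$ only at the four points on the axes. At these points $\Phi_\pm=1+\delta^p$. The ratio is smooth near them, and its angular derivative at them has absolute value $2p(\delta+\delta^{p-1})/(1+\delta^p)$. Hence, for $b$ near $1$,
$$v'(b)=\tau b^{\tau-1}w(b),\qquad w(b)=\frac12\int_{S^1\cap\{\Phi_->b\Phi_+\}}\Phi_-^{-\tau},$$
where $w$ is smooth and $|w'(1)|\le\delta^{1-p}/p$. The reflection $z_2\mapsto-z_2$ interchanges $\Phi_+$ and $\Phi_-$, so $w(1)=v(1)/2$. Therefore
$$(\log v)''(1)=\frac{\tau(\tau-2)}4+\frac{\tau w'(1)}{v(1)}.$$
As $\delta\to0$, the area $v(1)$ tends to that of $B_p^2$, and $w'(1)\to0$. So $(\log v)''(1)>0$ for small $\delta$, and the lemma follows by continuity.
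\end{proof}

Fix such $\delta$ and $b_1$. For $R>b_1$ and positive integers $n,m$, let $K_{n,m,R}$ be the set of points $(z^1,\dots,z^n,y)\in(\bR^2)^n\times\bR^m$ such that, for all $i$ and $k$,
\begin{equation}\label{eq:body}
\Phi_+(z^i)\le1,\qquad\Phi_-(z^i)\le b_1,\qquad\Phi_-(z^i)+|y_k|^p\le R,\qquad|y_k|^p\le R-1 .
\end{equation}
For a uniform point in this body, set $b=R-\|y\|_\infty^p\in[1,R]$. Given $b$, the points $z^i$ are independent and uniform in $A_{\min\{b,b_1\}}$, and $y$ is uniform on the boundary of a cube. The density of $b$ is proportional to
\begin{equation}\label{eq:b}
v(\min\{b,b_1\})^n\,(R-b)^{m/p-1}.
\end{equation}

\begin{prop}\label{phases}
There are $\alpha>0$ and $R_0>b_1$ with the following property. For every $\lambda\in(0,1)$ there is a sequence $R_n\to R_0$ such that, for the bodies $K_{n,\lfloor\alpha n\rfloor,R_n}$, the law of $b$ converges to the law with mass $1-\lambda$ at $1$ and mass $\lambda$ at $b_1$.
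\end{prop}

\begin{proof}
Let $f_R(b)=\log v(\min\{b,b_1\})+\frac\alpha p\log(R-b)$. Given $R_0$, define $\alpha>0$ by the equation $f_{R_0}(1)=f_{R_0}(b_1)$. Then $\alpha=O(R_0)$ as $R_0\to\infty$, so on $[1,b_1]$ the second term of $f_{R_0}$ has second derivative $O(1/R_0)$. By Lemma \ref{planar}, we may fix $R_0$ so large that $f_R$ is strictly convex on $[1,b_1]$ for all $R$ near $R_0$. Beyond $b_1$ it is strictly decreasing. Thus $f_{R_0}$ attains its maximum exactly at $1$ and at $b_1$.

The difference $f_R(b_1)-f_R(1)$ is strictly increasing in $R$. Apply Laplace's method to (\ref{eq:b}), with $m=\lfloor\alpha n\rfloor$. The probability of $\{b>(1+b_1)/2\}$ tends to $0$ if $R$ is slightly below $R_0$, and to $1$ if $R$ is slightly above $R_0$. This probability is continuous in $R$, so for large $n$ it equals $\lambda$ at some $R_n$, with $R_n\to R_0$. Along this sequence, Laplace's method shows that $b$ concentrates near the two maximum points of $f_{R_0}$.
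\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Take the bodies of Proposition \ref{phases}, with $m=\lfloor\alpha n\rfloor$ and $d=2n+m$. Let $K$ be their isotropic linear images, and let $X$ be uniform in $K$. Each inequality in (\ref{eq:body}) involves at most three linear functionals. Replace the four functionals $z_1^i\pm\delta z_2^i$, $z_2^i\pm\delta z_1^i$ by four free coordinates, for each $i$. Then (\ref{eq:body}) defines an unconditional body in $\bR^{4n+m}$, and $K$ is linearly equivalent to a central section of it. This proves (i).

Let $M_0,M_1$ be the covariance matrices of the uniform measures on $A_1,A_{b_1}$, and put
$$u_0=\tfrac13(R_0-1)^{2/p},\qquad u_1=\tfrac13(R_0-b_1)^{2/p}.$$
Write $M_\lambda=(1-\lambda)M_0+\lambda M_1$ and $u_\lambda=(1-\lambda)u_0+\lambda u_1$. The body $K_{n,m,R_n}$ is invariant under a change of sign of any $z^i$ or $y_k$. Its covariance matrix is therefore block diagonal, and the blocks converge to $M_\lambda$ and $u_\lambda$. By the law of large numbers, applied conditionally on $b$, the variable $|X|^2/d$ converges in law to a variable $\zeta$ with the two values
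$$\zeta_i=\frac{\tr(M_\lambda^{-1}M_i)+\alpha u_i/u_\lambda}{2+\alpha}>0,\qquad i=0,1,$$
taken with probabilities $1-\lambda$ and $\lambda$. Observe that
$$(2+\alpha)(\zeta_1-\zeta_0)=\frac d{d\lambda}\left(\log\det M_\lambda+\alpha\log u_\lambda\right).$$
The function in brackets is strictly concave, since $u_0\ne u_1$. Hence we may fix $\lambda$ so that $\zeta_0\ne\zeta_1$.

We finish with a standard argument (see \cite{W}). Let $\phi_\theta(t)=\bE e^{it\theta\cdot X}$ and $\phi(t)=\bE e^{-\zeta t^2/2}$, and let $X'$ be an independent copy of $X$. Since $\bE(X\cdot X')^2=d$, the variable $|X-X'|^2/d$ converges in law to the sum of two independent copies of $\zeta$. Also $\sqrt d\,\theta_1$ converges in law to $G$ under $\sigma_{d-1}$. Consequently, for every $t$,
$$\int\phi_\theta(t)\,d\sigma_{d-1}(\theta)\to\phi(t),\qquad\int|\phi_\theta(t)|^2\,d\sigma_{d-1}(\theta)\to\phi(t)^2 .$$
Thus the law of $\theta\cdot X$ converges, in probability with respect to $\theta$, to the law of $\sqrt\zeta\,G$, with $\zeta$ and $G$ independent. This law is continuous, so the convergence holds in the Kolmogorov distance. It is not Gaussian, because $\bE\zeta^2>(\bE\zeta)^2$. A weak limit of Gaussian laws is Gaussian, so its Kolmogorov distance from the set of all Gaussian laws is positive. Taking $c_p$ to be half of that distance proves (ii).
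\end{proof}

\end{document}
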